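# LOCALIZATION AT EVERY TOLERANCE: HOW MUCH PASSIVE EVIDENCE A GOOD SELECTION NEEDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A trial that samples its candidates equally may be unable to name the best one and still be able to name a good one. The evidence-resolution paper (Anonymous, 2026) determines the cost of the first task in a Gaussian model within a factor of 56. It leaves the converse for the second task open. We characterize both costs by one **threshold complexity** $H$, defined by two scalar equations. For every mean vector, tolerance, and error probability, the minimax sample size over relabelings lies in $[H/2,\,2H]$. The comparison extends to expected value loss and to selecting several candidates. For exact localization, the interval narrows to $[0.5H,\,1.07H]$ at 5% error, and the constants $1/4$ and $14$ of the earlier theorem are replaced by their optimal values, $0.656\ldots$ and $8$. When no candidate is likely to win, the sample size is $(1+o(1))H$. It follows that the earlier value-tolerant bound can be too large by a factor of order $\log^2 M$ with $M$ candidates.

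## 1 INTRODUCTION

Finely divided treatment regions often have nearly equal effects. Ranking the leading regions is then expensive, although any of them would be an acceptable choice. This raises a basic question: **how many observations per candidate are needed to select an acceptable one?**

Anonymous (2026), henceforth the source paper, studies $M$ unit-variance Gaussian candidates, each observed $m$ times. Suppose the best candidate is unique, with ordered gaps $\Delta_{(1)}\le\dots\le\Delta_{(M-1)}$. For error probability $\delta\le1/4$, its Theorem 1 states that

$$\tfrac14H_{\rm sel}\le m^\star_{\rm sel}\le14H_{\rm sel}+1,\qquad H_{\rm sel}=\max\Big\{\frac{\log(1/\delta)}{\Delta_{(1)}^2},\ \max_{r\ge2}\frac{\log r}{\Delta_{(r)}^2}\Big\}.$$

Here $m^\star_{\rm sel}$ is the minimax sample size on the *single-swap class*. This class contains the given mean vector and the vectors obtained by exchanging its best coordinate with one other.

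For a tolerance $\epsilon$, the source paper applies the same formula to the gaps exceeding $\epsilon$ and obtains an upper bound of order $H^{\rm pass}_\epsilon$. It gives no matching lower bound when two or more candidates are acceptable, and it shows that the single-swap class then becomes trivial.

We settle this case on the class of all relabelings of the mean vector. The answer is not $H^{\rm pass}_\epsilon$. An unacceptable candidate must beat every acceptable one to be selected, so the means on both sides of the tolerance matter.

This paper establishes: **(i)** matching bounds for every tolerance, confidence level, selection quota, and additive monotone loss; **(ii)** sharper exact-localization bounds on the original class, including the optimal constants in the source theorem; **(iii)** an asymptotically exact sample size when there are many plausible winners; and **(iv)** explicit max–min bounds in terms of the gaps.

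## 2 RELATION TO RANKING AND SELECTION, GOOD-ARM IDENTIFICATION, AND THRESHOLD APPROXIMATIONS

Single-stage Gaussian selection goes back to Bechhofer (1954). Choosing the largest sample means is optimal among symmetric rules (Bahadur & Goodman, 1952; Eaton, 1967), so the minimax risk over relabelings is a Gaussian integral. We use this classical fact and determine how the resulting sample size depends on the means. Jacobovic & Zuk (2017) study large-$M$ asymptotics of selection procedures, and Eckman & Henderson (2018) survey good-selection guarantees. Jamieson et al. (2013) give nonadaptive lower bounds for finding the best arm. Maiti et al. (2026) study nonadaptive $\epsilon$-best identification in the worst case over means.

Under adaptive sampling, Katz-Samuels & Jamieson (2020) and Zhao et al. (2023) quantify the benefit of many good arms. Their upper and lower bounds match up to logarithmic factors under conditions on the instance. Aronow et al. (2026) determine the adaptive fixed-confidence complexity of finding a unique best arm up to constants. These results concern a different sampling model and do not determine the passive complexity.

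The threshold profile used below is **not** new. For one selection it is the F-LITE approximation of Menet et al. (2025), which is the closest precedent, and an instance of the marginal distribution model of Natarajan et al. (2009). For general quotas it corresponds to the target inclusion probabilities of order sampling (Rosén, 1997). Our contribution is a two-sided guarantee for this approximation in every dimension: rescaling the sample size by two absorbs its entire error, however small the risk. We are not aware of an earlier guarantee of this kind.

The ingredients are standard. Swapping two arms is used in the source paper and by Simchowitz et al. (2017). The quantile form of the Neyman–Pearson lemma is familiar from randomized smoothing (Cohen et al., 2019). Yu (2012) compares inclusion probabilities of other sampling designs by majorization. Appendix C uses the superconcentration argument of Talagrand (1994) and Chatterjee (2014), and the inversion of choice probabilities of Hotz & Miller (1993).

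## 3 PASSIVE LOCALIZATION AND ITS INFORMATION LIMITS

Write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and put $z(u)=\Phi^{-1}(1-u)$. Fix $M\ge2$ and $\mu_1\ge\dots\ge\mu_M$, with gaps $\Delta_j=\mu_1-\mu_j$. The standardized sample means form the sufficient statistic

$$X\sim N(\sqrt m\,\nu,\ I_M),$$

where $\nu$ is an unknown permutation of $\mu$. A selector may be randomized and may know $\mu$.

We allow real $m\ge0$. Minimax risks are continuous in $m$, and they are nonincreasing because noise can be added. The integer sample complexity is therefore the ceiling of the real one.

### 3.1 THE THRESHOLD PROFILE

A selector with quota $k\in\{1,\dots,M-1\}$ returns a set $S$ of $k$ candidates. For a nonincreasing loss $\ell:\mathbb R\to\mathbb R$, the minimax risk is

$$R(m)=\inf_S\max_\nu\ \mathbb E_\nu\sum_{j\in S}\ell(\nu_j).$$

Define the **threshold profile** and its risk by

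$$q_j(m)=\Phi(\sqrt m\,\mu_j-t),\qquad Q(m)=\sum_j\ell(\mu_j)\,q_j(m),$$

where $t=t(m)$ is the unique number for which $\sum_jq_j(m)=k$.

Value-tolerant localization is the case $k=1$ and $\ell(x)=\mathbf 1\{x<\mu_1-\epsilon\}$. Let $g$ count the candidates with $\Delta_j\le\epsilon$, and assume $g<M$. For $\delta\in(0,1)$, set

$$m^\star_\epsilon=\min\{m:R(m)\le\delta\},\qquad H=\min\{m:Q(m)\le\delta\}.$$

Both vanish if $\delta\ge(M-g)/M$. Otherwise $(H,t)$ is the unique solution of

$$\sum_{i\le g}\Phi(\sqrt H\mu_i-t)=1-\delta,\qquad\sum_{j>g}\Phi(\sqrt H\mu_j-t)=\delta.\tag{1}$$

### 3.2 VALUE-TOLERANT LOCALIZATION

**Theorem 1 (instance-dependent localization at every tolerance).** For every $M$, $\mu$, quota $k$, nonincreasing loss $\ell$, and $m\ge0$,

$$Q(2m)\le R(m)\le Q(m/2).$$

In particular, for every $\epsilon\ge0$ with $g<M$ and every $\delta\in(0,1)$,

$$\boxed{\tfrac12H\le m^\star_\epsilon\le2H.}$$

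The lower bounds are equalities when $M=2$. The upper constant $2$ cannot be replaced by a number below $3/2$.

Appendix A contains the proof.

The upper bounds are achieved by taking the $k$ largest sample means, which requires no knowledge of $\mu$, $\epsilon$, or $\delta$. With $k=1$ and $\ell(x)=\mu_1-x$, the theorem determines the sample size for any target expected value loss. With $k>1$ and the indicator loss, it does the same for the expected number of unacceptable regions treated.

### 3.3 EXACT LOCALIZATION AND OPTIMAL CONSTANTS

Suppose $\mu_1>\mu_2$, $\epsilon=0$, and $\delta<1/2$. Then (1) reduces to

$$\sum_{j\ge2}\Phi\big(z(\delta)-\sqrt H\Delta_j\big)=\delta.\tag{2}$$

In this case the lower bound already holds on the single-swap class, and the upper constant tends to one as $\delta\to0$.

**Theorem 2 (exact localization on the single-swap class).**

(a) For $0<\delta<1/2$,

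$$\tfrac12H\le m^\star_{\rm sel}\le m^\star_0\le\Big(1+\frac\delta{z(\delta)}\Big)^2H.$$

For each such $\delta$, the ratio $m^\star_{\rm sel}/H$ equals $1/2$ when $M=2$, and its supremum over instances is at least $1$.

(b) For $0<\delta\le1/4$,

$$c_0H_{\rm sel}\le m^\star_{\rm sel}\le8H_{\rm sel},\qquad c_0=\frac{z(1/4)^2}{\log2}=0.656\ldots$$

Both constants are the best possible over this range of $\delta$.

Appendix B contains the proof.

Proposition 1 of the source paper shows that select-then-certify beats exhaustive certification exactly when $m^\star_{\rm sel}$ is below the Bonferroni premium $B_M-B_1$. Its bounds leave this comparison undecided over a factor of 56. At $\delta=0.05$, part (a) reduces that factor to less than $2.13$, apart from integer rounding.

### 3.4 MANY PLAUSIBLE WINNERS

Return to an arbitrary tolerance, with $k=1$. Let $\rho=q_1(H)$ be the largest entry of the threshold profile.

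**Theorem 3 (asymptotic exactness).** If $H>0$ and $\rho<1/2$, then

$$e^{-2\rho}\ \le\ \frac{m^\star_\epsilon}{H}\ \le\ \frac{1}{(1-\rho)^2}\Big(1+\frac2{\log(1/(2\rho))}\Big).$$

Hence $m^\star_\epsilon/H\to1$ as $\rho\to0$, uniformly in $M$, $\mu$, $\epsilon$, and $\delta$.

Appendix C contains the proof.

For example, let $M=2g$, with $g$ candidates tied for best and $g$ candidates at gap $\Delta>\epsilon$. Fix $\delta<1/2$. Equation (1) gives

$$\sqrt H\,\Delta=z(\delta/g)-z\big((1-\delta)/g\big),\qquad\rho=(1-\delta)/g.$$

As $u\to0$, the derivative of $z(u)$ with respect to $\log(1/u)$ is asymptotic to $(2\log(1/u))^{-1/2}$. Thus, as $M\to\infty$,

$$m^\star_\epsilon\sim\frac{\log^2\big((1-\delta)/\delta\big)}{2\Delta^2\log M},\qquad\text{whereas}\qquad H^{\rm pass}_\epsilon\sim\frac{\log M}{\Delta^2}.$$

The true cost per candidate decreases with $M$. Taking $\Delta$ and $\epsilon$ small makes rounding irrelevant, and a small perturbation makes the best candidate unique. Therefore **no class of relabelings admits a general lower bound of order $H^{\rm pass}_\epsilon$**.

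### 3.5 DEPENDENCE ON THE GAP SPECTRUM

Write $\log_+x=\max\{\log x,0\}$. For $a>0$, define

$$K(a)=\max_{1\le r\le M-g}\ \min_{1\le i\le g}\ \frac{\log_+^2\big(ar/(i\delta)\big)}{\log(r/\delta)\,(\mu_i-\mu_{g+r})^2}.$$

**Proposition 1 (max–min form).** For $0<\delta\le1/3$,

$$\tfrac18K(1/3)\le H\le70\,K(2).$$

Appendix D contains the proof.

In this formula the $r$ best unacceptable candidates compete against the $i$ best acceptable ones. Increasing $i$ reduces both the multiplicity term and the available gap.

If $g\le1/(6\delta)$, every logarithm in a numerator of $K(1/3)$ is at least $\log2$, so $K(2)\le13K(1/3)$. For $g=1$ and $\delta\le1/4$, both expressions have the order of $H_{\rm sel}$. In general the constant inside the logarithm can matter, and (1) is the form that is accurate on every instance.

## 4 DISCUSSION AND LIMITATIONS

One threshold profile determines the costs of exact localization, tolerant localization, and value recovery. For one selection it is asymptotically exact when the winning probability is spread over many candidates.

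We have not determined the best upper constant in Theorem 1, which lies in $[3/2,2]$. The results also assume balanced, independent Gaussian observations, although they tolerate bounded departures. Suppose the per-observation covariance $\Sigma$ is known and satisfies $aI\preceq\Sigma\preceq bI+c\mathbf 1\mathbf 1^\top$, with $a,b>0$ and $c\ge0$. Adding Gaussian noise converts each of these three experiments into the next, and the empirical winner ignores a common shift. Hence $aH/2\le m^\star_\epsilon\le2bH$. Arbitrary covariances, adaptive allocation, and nuisance estimation are not covered.

# SUPPLEMENTARY MATERIAL

## A MATCHING BOUNDS AT EVERY TOLERANCE

### A.1 GAUSSIAN FACTS USED

Let $Z\sim N(0,I_M)$. We use the following published results.

**(G1) Neyman–Pearson lemma.** For measurable $f:\mathbb R^M\to[0,1]$ and $\theta,\theta'\in\mathbb R^M$,

$$\mathbb Ef(\theta'+Z)\ge\Phi\big(\Phi^{-1}(\mathbb Ef(\theta+Z))-\|\theta-\theta'\|_2\big).$$

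**(G2) Isoperimetry** (Borell, 1975; Sudakov & Tsirelson, 1978). If $V:\mathbb R^M\to\mathbb R$ is $c$-Lipschitz and $d\ge0$, then

$$\Pr(V(Z)\le x+d)\ge\Phi\big(\Phi^{-1}(\Pr(V(Z)\le x))+d/c\big).$$

**(G3) Ehrhard's inequality** (Ehrhard, 1983). If $V$ is convex, then $x\mapsto\Phi^{-1}(\Pr(V(Z)\le x))$ is concave.

**(G4) Variance identity and hypercontractivity** (Nelson, 1973; see Chatterjee, 2014). For $s\in[0,1]$, let $Z^s=sZ+\sqrt{1-s^2}Z'$, where $Z'$ is an independent copy of $Z$. For Lipschitz $T$ and measurable $A$,

$$\operatorname{Var}T(Z)=\int_0^1\mathbb E\langle\nabla T(Z),\nabla T(Z^s)\rangle\,ds,\qquad\Pr(Z\in A,\,Z^s\in A)\le\Pr(Z\in A)^{2/(1+s)}.$$

**(G5) Normal hazard rate** (Sampford, 1953). Put $\Lambda(x)=-\log\Phi(-x)$ and $h(x)=\Lambda'(x)=\varphi(x)/\Phi(-x)$. Then $h'=h(h-x)$ is increasing on $\mathbb R$ and takes values in $(0,1)$.

### A.2 REDUCTION TO SELECTION PROBABILITIES

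Let $p_j(\theta)$ be the probability that coordinate $j$ is among the $k$ largest coordinates of $\theta+Z$. These probabilities lie in $(0,1)$ and sum to $k$. The first lemma is the classical optimality result cited in Section 2.

**Lemma A.1 (the empirical rule is minimax).** $R(m)=\sum_j\ell(\mu_j)\,p_j(\sqrt m\mu)$.

*Proof.* Under the uniform prior on permutations, the posterior weight of $\nu$ is proportional to $\exp(\sqrt m\langle X,\nu\rangle)$. Suppose $X_i\ge X_j$, and pair permutations that differ by exchanging positions $i$ and $j$. In each pair, the permutation placing the larger mean at $i$ has at least as much weight as the other. Hence

$$\mathbb E[\ell(\nu_i)\mid X]\le\mathbb E[\ell(\nu_j)\mid X].$$

Choosing the $k$ largest coordinates is therefore a Bayes rule. Its risk is the same under every permutation, so it is minimax. □

**Lemma A.2 (quantile comparison).** If $d=\theta_i-\theta_j\ge0$, then

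$$\boxed{\frac d{\sqrt2}\le\Phi^{-1}(p_i(\theta))-\Phi^{-1}(p_j(\theta))\le\sqrt2\,d.}$$

*Proof.* Assume $i\ne j$, and let $\theta'$ be $\theta$ with coordinates $i$ and $j$ exchanged. By symmetry, $p_j(\theta)=p_i(\theta')$. Since $\|\theta-\theta'\|_2=\sqrt2d$, the right inequality follows from (G1).

For the left inequality, let $T(Z)$ be the $k$-th largest of $\{\theta_r+Z_r:r\ne i\}$. Define $T'(Z)$ in the same way from $\theta'$. We have $T'\ge T$, because $\theta'_r\ge\theta_r$ for all $r\ne i$. With $V=T-Z_i$,

$$p_i(\theta)=\Pr(V\le\theta_i),\qquad p_j(\theta)=\Pr(T'-Z_i\le\theta_j)\le\Pr(V\le\theta_j).\tag{3}$$

The order statistic $T$ is 1-Lipschitz and does not involve $Z_i$. Thus $V$ is $\sqrt2$-Lipschitz, and (G2) with $x=\theta_j$ completes the proof. □

**Lemma A.3 (single crossing).** Suppose $\sum_j\Phi(a_j)=\sum_j\Phi(b_j)$ and $a_j-b_j$ is nonincreasing in $j$. If $\ell_1\le\dots\le\ell_M$, then

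$$\sum_j\ell_j\Phi(a_j)\le\sum_j\ell_j\Phi(b_j).$$

*Proof.* There is an index $r\ge1$ such that $a_j\ge b_j$ for $j\le r$ and $a_j\le b_j$ for $j>r$. The left side minus the right side equals $\sum_j(\ell_j-\ell_r)(\Phi(a_j)-\Phi(b_j))$. Every term of this sum is nonpositive. □

### A.3 PROOF OF THEOREM 1

Put $\psi_j=\Phi^{-1}(p_j(\sqrt m\mu))$ and $\ell_j=\ell(\mu_j)$.

**Lower bound.** By Lemma A.2, $\sqrt{2m}\,\mu_j-\psi_j$ is nonincreasing in $j$. Apply Lemma A.3 with $a_j=\sqrt{2m}\,\mu_j-t(2m)$ and $b_j=\psi_j$. Both probability vectors sum to $k$, so Lemma A.1 gives $Q(2m)\le R(m)$.

**Upper bound.** Likewise, $\psi_j-\sqrt{m/2}\,\mu_j$ is nonincreasing. Taking $a_j=\psi_j$ and $b_j=\sqrt{m/2}\,\mu_j-t(m/2)$ gives $R(m)\le Q(m/2)$.

**Sample complexity.** Take $k=1$ and the tolerance loss. Then $Q$ is continuous and $Q(0)=(M-g)/M$.

When $m$ increases, the increment of $\Phi^{-1}(q_j)$ is strictly larger for every $j\le g$ than for every $j>g$. Either all increments in the first group are positive or all those in the second are negative. In both cases $Q$ strictly decreases.

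For $j>g$, the inequality $q_1+q_j\le1$ gives $t\ge\sqrt m(\mu_1+\mu_j)/2$. Hence $q_j(m)\le\Phi(-\sqrt m\Delta_j/2)$, and $Q(m)\to0$. This shows that $H$ is finite and, when positive, is uniquely determined by (1).

Finally, $R(2H)\le Q(H)\le\delta$. Conversely, $R(m)\le\delta$ implies $Q(2m)\le\delta$, so $2m\ge H$.

**Constants.** For $M=2$ with gap $\Delta$,

$$p_2(\sqrt m\mu)=\Phi(-\Delta\sqrt{m/2})=q_2(2m),$$

so the lower bounds are equalities.

Now take $\mu=(0,0,-1)$ and $\epsilon<1$. As $\delta\to0$,

$$H=\big(z(\delta)-z((1-\delta)/2)\big)^2\sim2\log(1/\delta).$$

The error event $\{Z_3-\sqrt m>\max(Z_1,Z_2)\}$ contains the unit ball centered at $\frac{\sqrt m}3(-1,-1,2)+(0,0,2)$. Hence $R(m)\ge\exp(-m/3-O(\sqrt m))$ as $m\to\infty$. It follows that $m^\star_\epsilon\ge(3-o(1))\log(1/\delta)=(3/2-o(1))H$. □

## B EXACT LOCALIZATION

### B.1 NORMAL QUANTILES AND LOGARITHMS

Put $L(u)=\sqrt{\log(1/u)}$, so that $L(u)=\sqrt{\Lambda(z(u))}$.

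**Lemma B.1.** For $0<v\le w<1$,

$$z(v)-z(w)\ge\sqrt2\,\big(L(v)-L(w)\big).$$

If also $v+w\le1$, then

$$z(v)-z(w)\le2\sqrt{2\pi\log2}\,\big(L(v)-L(w)\big).$$

*Proof.* By (G5), $(h^2)'=2hh'\le2\Lambda'$. Both $h$ and $\Lambda$ vanish at $-\infty$, so $h^2\le2\Lambda$. Thus $(\sqrt\Lambda)'\le1/\sqrt2$, which proves the first inequality.

On $[0,\infty)$ we have $h'\ge h'(0)=2/\pi$. The function $h^2-2\Lambda/(\pi\log2)$ vanishes at $0$ and has derivative $h\,(2h'-2/(\pi\log2))>0$ on this interval. Hence $(\sqrt\Lambda)'\ge(2\pi\log2)^{-1/2}$ there. This proves the second inequality for $w\le1/2$, even without the leading factor 2.

If $w>1/2$, the condition $w\le1-v$ gives $z(v)-z(w)\le2(z(v)-z(1/2))$. Apply the preceding case and use $L(1/2)\ge L(w)$. □

### B.2 PROOF OF THEOREM 2(a)

Write $z=z(\delta)>0$.

**Lower bound.** Consider a $\delta$-correct selector on the single-swap class. When coordinates $1$ and $j$ are exchanged, it selects $j$ with probability at least $1-\delta$. By (G1), under $\mu$ it selects $j$ with probability at least $\Phi(z-\sqrt{2m}\Delta_j)$. For $j\ge2$ these are disjoint errors, so

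$$\sum_{j\ge2}\Phi(z-\sqrt{2m}\Delta_j)\le\delta.$$

Comparison with (2) gives $2m\ge H$. The inequality $m^\star_{\rm sel}\le m^\star_0$ holds because the single-swap class is contained in the full class.

**Upper bound.** Set $x_j=z-\sqrt H\Delta_j$. Equation (2) says that $\sum_{j\ge2}\Phi(x_j)=\Phi(-z)$, so $x_j\le-z$ for $j\ge2$.

Take $m=(1+\delta/z)^2H$ and put $u=z+\delta$. After a common shift, the standardized means are $(1+\delta/z)x_j$. The best mean is $u$, and the mean of each candidate $j\ge2$ is at most $x_j-\delta$.

By log-concavity of $\Phi$, the ratio $\Phi(x-v)/\Phi(x)$ is nondecreasing in $x$ for $v\ge0$. Therefore, for $y\ge0$,

$$\Pr\Big(\max_{j\ge2}X_j>y\Big)\le\sum_{j\ge2}\Phi(x_j-\delta-y)\le\frac{\Phi(-z-\delta-y)}{\Phi(-z)}\sum_{j\ge2}\Phi(x_j)=\Phi(-u-y).$$

Conditioning on $X_1$ bounds the error of the empirical rule by

$$\Phi(-u)+\int_0^\infty\varphi(y-u)\,\Phi(-u-y)\,dy.$$

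We have $\varphi(y-u)=\varphi(u)e^{uy-y^2/2}$ and

$$\Phi(-u-y)=\int_u^\infty\varphi(w+y)\,dw\le e^{-uy-y^2/2}\,\Phi(-u).$$

The integral in the error bound is thus at most $\frac{\sqrt\pi}2\varphi(u)\Phi(-u)\le\delta\varphi(u)$. Since $\Phi(-z)-\Phi(-u)\ge(u-z)\varphi(u)=\delta\varphi(u)$, the error is at most $\Phi(-z)=\delta$.

**Constants.** Suppose all $N=M-1$ competitors have the same gap $\Delta$. The single-swap class is then the full class, so Lemma A.1 applies. For $N=1$, Theorem 1 gives $m^\star_{\rm sel}=H/2$.

For $N\ge2$, the event

$$\Big\{Z_1<-z(2\delta),\ \max_{j\ge2}Z_j>z(1/N)\Big\}$$

has probability at least $2\delta(1-e^{-1})>\delta$. It forces an error whenever $\sqrt m\Delta\le z(2\delta)+z(1/N)$. Consequently,

$$\sqrt{m^\star_{\rm sel}}\,\Delta\ge z(2\delta)+z(1/N).\tag{4}$$

Equation (2) gives $\sqrt H\Delta=z(\delta)+z(\delta/N)$. For fixed $\delta$, this expression and the right side of (4) are both asymptotic to $\sqrt{2\log N}$. Hence $\liminf_{N\to\infty}m^\star_{\rm sel}/H\ge1$. □

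### B.3 PROOF OF THEOREM 2(b)

**Lower bound.** Keeping only the $r$ closest competitors in (2) gives $\sqrt H\Delta_{(r)}\ge z(\delta)+z(\delta/r)$.

Let $\gamma=z(1/4)/L(1/4)=0.572\ldots$, so that $2\gamma<\sqrt2$. Two applications of Lemma B.1 give

$$z(\delta)\ge z(1/4)+\gamma\big(L(\delta)-L(1/4)\big)=\gamma L(\delta),$$

$$z(\delta)+z(\delta/r)\ge2z(\delta)+2\gamma\big(L(\delta/r)-L(\delta)\big)\ge2\gamma L(\delta/r).$$

Since $2\gamma^2=c_0$, part (a) yields

$$m^\star_{\rm sel}\ge\frac H2\ge c_0\max_r\frac{\log(r/\delta)}{\Delta_{(r)}^2}\ge c_0H_{\rm sel}.$$

**Upper bound.** At $m=8H_{\rm sel}$, the $r$-th competitor beats the best candidate with probability

$$\Phi\big(-\Delta_{(r)}\sqrt{m/2}\big)\le\tfrac12e^{-m\Delta_{(r)}^2/4}\le\tfrac12\min\{\delta^2,r^{-2}\}.$$

The sum over $r$ is at most $\frac12\int_0^\infty\min\{\delta^2,x^{-2}\}\,dx=\delta$.

**Constants.** For $M=2$ and $\delta=1/4$, we have $m^\star_{\rm sel}=2z(1/4)^2/\Delta^2=c_0H_{\rm sel}$.

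For $N=\lfloor1/\delta\rfloor$ equal gaps, $H_{\rm sel}=\log(1/\delta)/\Delta^2$. As $\delta\to0$, the right side of (4) is asymptotic to $2\sqrt{2\log(1/\delta)}$. Thus $m^\star_{\rm sel}\ge(8-o(1))H_{\rm sel}$.

Both examples allow $\Delta\to0$, so integer rounding does not affect optimality. □

## C ASYMPTOTIC EXACTNESS

Throughout this appendix $k=1$. For $0<\rho<1/2$, put

$$c_\rho=(1-\rho)\Big(1+\frac2{\log(1/(2\rho))}\Big)^{-1/2}.$$

### C.1 A SHARPER QUANTILE COMPARISON

**Lemma C.1.** If $\max_rp_r(\theta)\le\rho<1/2$ and $d=\theta_i-\theta_j\ge0$, then

$$c_\rho\,d\le\Phi^{-1}(p_i(\theta))-\Phi^{-1}(p_j(\theta))\le e^\rho d.$$

*Proof of the lower bound.* Use $T=\max_{r\ne i}(\theta_r+Z_r)$ and $V=T-Z_i$ from Lemma A.2. Let $A_r$ be the event that $r$ attains the maximum in $T$, and let $\alpha_r=\Pr(A_r)$. Then $\sum_{r\ne i}\alpha_r=1$.

On $A_r$, the overall winner is $r$ or $i$. Hence $\alpha_r\le p_r+p_i\le2\rho$. Since $\partial_rT=\mathbf 1_{A_r}$ almost everywhere, (G4) gives

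$$\operatorname{Var}T\le\int_0^1\sum_{r\ne i}\alpha_r^{2/(1+s)}\,ds\le\int_0^1(2\rho)^{(1-s)/2}\,ds\le\frac2{\log(1/(2\rho))}.$$

By independence, $\operatorname{Var}V=1+\operatorname{Var}T$.

The variable $V$ has a smooth positive density. Thus $\Psi(x)=\Phi^{-1}(\Pr(V\le x))$ is a smooth bijection of $\mathbb R$ with positive derivative. It is concave by (G3), because $V$ is convex in $Z$. Its inverse $f$ is increasing and convex, and it is Lipschitz by (G2).

For $W\sim N(0,1)$, the variable $f(W)$ has the law of $V$. Put $w=\Psi(\theta_i)=\Phi^{-1}(p_i)$. Cauchy–Schwarz and Gaussian integration by parts give

$$\sqrt{\operatorname{Var}V}\ge\mathbb E[Wf(W)]=\mathbb Ef'(W)\ge f'(w)\Pr(W\ge w)\ge(1-\rho)f'(w).$$

Therefore $\Psi'(\theta_i)=1/f'(w)\ge c_\rho$. By (3) and concavity,

$$\Phi^{-1}(p_i)-\Phi^{-1}(p_j)\ge\Psi(\theta_i)-\Psi(\theta_j)\ge c_\rho d.$$

*Proof of the upper bound.* Let $Y=\max_r(\theta_r+Z_r)$, and define the increasing function $F(x)=\mathbb E\Lambda(x-Y)$. For every $r$,

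$$p_r=\int\varphi(y-\theta_r)\prod_{l\ne r}\Phi(y-\theta_l)\,dy=\int h(\theta_r-y)\Pr(Y\le y)\,dy=F(\theta_r),$$

where the last step is Tonelli's theorem.

Let $\chi=h\circ\Lambda^{-1}$ on $(0,\infty)$. Then $\chi'(\Lambda(x))=h'(x)/h(x)=h(x)-x$, which decreases in $x$ by (G5). So $\chi$ is concave. Because $h$ grows at most linearly, we may differentiate under the expectation. Jensen's inequality gives

$$F'(x)=\mathbb E\,\chi(\Lambda(x-Y))\le\chi(F(x)).$$

For $0<v\le1/2$,

$$\chi(v)=e^v\varphi\big(\Phi^{-1}(1-e^{-v})\big)\le e^v\varphi\big(\Phi^{-1}(v)\big),$$

since $1-e^{-v}\le v$. On $[\theta_j,\theta_i]$ we have $F\le p_i\le\rho$, so $(\Phi^{-1}\circ F)'\le e^\rho$ there. Integrating over this interval proves the claim. □

### C.2 PROOF OF THEOREM 3

Let $q=q(H)$. We first find means whose true selection probabilities equal $q$. The function

$$G(\theta)=\mathbb E\max_j(\theta_j+Z_j)-\langle q,\theta\rangle$$

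is differentiable with gradient $p(\theta)-q$, and it is invariant under common shifts. It also satisfies

$$G(\theta)\ge\max_j\theta_j-\langle q,\theta\rangle\ge q_M\big(\max_j\theta_j-\min_j\theta_j\big).$$

It therefore has a minimizer $\theta^\circ$, and $p(\theta^\circ)=q$.

Take $i\le g<j$. Since $H>0$, we have $q_i>q_j$, so Lemma A.2 forces $\theta^\circ_i>\theta^\circ_j$. Also, $\Phi^{-1}(q_i)-\Phi^{-1}(q_j)=\sqrt H(\mu_i-\mu_j)$. Lemma C.1 applied to $\theta^\circ$ gives

$$c_\rho(\theta^\circ_i-\theta^\circ_j)\le\sqrt H(\mu_i-\mu_j)\le e^\rho(\theta^\circ_i-\theta^\circ_j).\tag{5}$$

The probability that the empirical winner has index above $g$ is

$$\mathcal E(\theta)=\Pr\Big(\max_{j>g}\min_{i\le g}\big[Z_j-Z_i-(\theta_i-\theta_j)\big]>0\Big).$$

It cannot increase when all the differences $\theta_i-\theta_j$ weakly increase. It strictly increases when they all strictly decrease, because the random variable inside has full support. Moreover, $\mathcal E(\theta^\circ)=\sum_{j>g}q_j=\delta$, and $R(m)=\mathcal E(\sqrt m\mu)$ by Lemma A.1.

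By (5), $R(H/c_\rho^2)\le\delta$, while $R(m)>\delta$ for every $m<e^{-2\rho}H$. These are the two claimed bounds. □

## D THE MAX–MIN FORM

Let $q=q(H)$. Its entries are nonincreasing and sum to one, and $\sum_{j>g}q_j\le\delta$. For $i\le g$,

$$\sqrt H(\mu_i-\mu_{g+r})=z(q_{g+r})-z(q_i).$$

### D.1 LOWER BOUND

Fix $r$, and put $v=\delta/r$ and $n=1/(3v)$. Then $q_{g+r}\le v$. If $g\ge n$, the choice $i=g$ makes the inner minimum in $K(1/3)$ zero.

Suppose $g<n$. Some $i\le g$ satisfies $q_i\ge v\sqrt{n/i}$, since otherwise

$$\sum_{i\le g}q_i<2v\sqrt{ng}<\tfrac23\le1-\delta.$$

For this $i$ we have $q_i>v$, and Lemma B.1 gives

$$\sqrt H(\mu_i-\mu_{g+r})\ge\sqrt2\big(L(v)-L(q_i)\big)\ge\frac{\log(q_i/v)}{\sqrt2\,L(v)}\ge\frac{\log(n/i)}{2\sqrt2\,L(v)}.$$

Squaring and maximizing over $r$ proves $H\ge K(1/3)/8$.

### D.2 UPPER BOUND

We may assume $H>0$. Then $\sum_rq_{g+r}=\delta$, and $q_{g+r}<q_g$ for every $r$. Since

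$$\sum_{r\ge1}\min\Big\{q_g,\frac{\delta^2}{4r^2q_g}\Big\}\le\int_0^\infty\min\Big\{q_g,\frac{\delta^2}{4x^2q_g}\Big\}\,dx=\delta,$$

some $r$ satisfies $q_{g+r}\,q_g\ge v^2$, where now $v=\delta/(2r)$.

Fix this $r$ and any $i\le g$. Then $q_iq_{g+r}\ge v^2$, so $L(q_i)^2+L(q_{g+r})^2\le2L(v)^2$. Hence $L(q_i)+L(q_{g+r})\le2L(v)$. Using $q_i\le1/i$, we obtain

$$0<L(q_{g+r})-L(q_i)\le2\big(L(v)-\sqrt{\log i}\big)\le\frac{2\log\big(2r/(i\delta)\big)}{\sqrt{\log(r/\delta)}}.$$

Because $q_i+q_{g+r}\le1$, the second part of Lemma B.1 applies and gives

$$H\le32\pi\log2\cdot\frac{\log_+^2\big(2r/(i\delta)\big)}{\log(r/\delta)\,(\mu_i-\mu_{g+r})^2}.$$

This holds for every $i\le g$, and $32\pi\log2<70$. Therefore $H\le70K(2)$, which completes the proof of Proposition 1. □
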